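# Byzantine-Robust Decentralized Optimization with a Virtual Server at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what it costs to replace the trusted server of Byzantine-robust learning by a sparse network. We consider any bounded-degree expander whose topology is unknown to the agents. A small constant fraction of the agents are Byzantine, omniscient and arbitrarily placed. We show that, without cryptography, the network can execute exactly any efficient aggregation rule whose weights depend on inner products, including Krum and spectral filtering. Aggregating $p$-dimensional vectors among $N$ agents takes $\mathrm{polylog}\,N$ rounds and $\tilde O(p)+\mathrm{poly}(N)$ bits per edge, and all but a small fraction of the regular agents obtain identical results. The main tool is a deterministic polynomial-time decoder that recovers most regular inputs after $O(\log N)$ rounds, by replaying a total variation (TV)-penalized method offline. We obtain almost-everywhere Byzantine agreement in polylogarithmically many rounds against linearly many faults. We also obtain a linearly convergent method whose learning error is independent of the stochastic gradient noise and of the dimension. For a constant Byzantine fraction, this error is optimal in order among all methods.

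## 1. Introduction

In *decentralized stochastic optimization*, $N$ agents that talk only to their neighbors solve

$$\min_{\tilde x\in\mathbb R^p}\ \frac1N\sum_{w=1}^N F_w(\tilde x),\qquad F_w(\tilde x):=\frac1J\sum_{j=1}^J F_{w,j}(\tilde x). \tag{1}$$

Here $F_{w,j}$ is the cost of the $j$-th sample of agent $w$. The attraction of this setting is its low communication cost: an iteration sends about one model over each edge.

Some agents may be Byzantine and send arbitrary messages. A trusted server can compare all the submitted vectors and combine them with a robust rule. In a sparse network, an agent sees only a few vectors directly, and all others arrive through relays. If a constant fraction of the agents are Byzantine, almost all routes of length $\log N$ may contain one. Our goal is to reproduce the server's computation nevertheless, at nearly the cost of ordinary gossip.

### 1.1. Related works

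Byzantine-robust *decentralized optimization* methods usually limit the influence of each neighbor, by a TV-norm penalty [1–3] or by clipping [4, 5]. Peng, Li and Ling [1] combine the TV-norm penalty with variance reduction in a method called BRAVO, and prove a lower bound for TV-based subgradient methods. They ask for the best learning error of general first-order methods, in particular with i.i.d. data.

With a *server*, one can use Krum [6], the geometric median [7] or spectral filtering [8, 9]. Filtering has a dimension-free error. Server-free robust aggregation at low bandwidth is known for complete networks [10], and Krum has been computed on secret shares with the help of a server [11].

The closest works concern *almost-everywhere agreement*, introduced by Dwork, Peleg, Pippenger and Upfal [12]. Upfal [13] tolerates $\Theta(N)$ faults on a known expander, using exponential local computation. Bafna and Minzer [14] achieve polylogarithmic work per message on a specially constructed, known network. On unknown expanders, Augustine, Dufoulon and Pandurangan [15] tolerate $o(N/\log N)$ faults in $\tilde O(N^2)$ rounds, or $o(N/\log^2N)$ faults in $\tilde O(N)$ rounds, with short messages. They conjecture that $\omega(N/\log N)$ faults cannot be tolerated with only local knowledge. A similar logarithmic barrier appears in Sybil defenses based on random walks [16].

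We use several known tools. Our semidefinite program and its exchange argument are adapted from the "crude SDP" for planted expanders of Makarychev, Makarychev and Vijayaraghavan [17]. We also use views [18], error-reduction codes [19], leader election [20], the phase-king scheme [21], dispute control [22] and packed secret sharing [23].

### 1.2. Our contributions

**(C1)** We give a deterministic polynomial-time method that gathers most regular inputs in $O(\log N)$ rounds, which is optimal. It rests on two observations. First, although forged copies of an agent's history can far outweigh the true one, they cannot branch off from it at many depths. Second, an agent can replay BRAVO on the data it has received, and thereby poll the network about a question that it chooses afterwards.

**(C2)** We derive authenticated broadcast and exact agreement in $\mathrm{polylog}\,N$ rounds. We then obtain exact robust aggregation with $\tilde O(p)+\mathrm{poly}(N)$ bits per edge. For large models, both costs are within polylogarithmic factors of those of fault-free averaging.

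**(C3)** For a small constant Byzantine fraction, we determine the optimal order of the learning error on these networks and attain it at this cost. For i.i.d. least squares with $p\ge N$, the optimal error is smaller than the guarantee of BRAVO by a factor of order at least $N$.

## 2. Problem Formulation

The network is an undirected graph $G=(\mathcal V,\mathcal E)$. The regular and Byzantine agents form sets $\mathcal R$ and $\mathcal B$, of sizes $R$ and $B=\beta N$. The target is

$$\tilde x^*=\arg\min_{\tilde x}F(\tilde x),\qquad F:=\frac1R\sum_{w\in\mathcal R}F_w. \tag{2}$$

Communication is synchronous. The set $\mathcal B$ is arbitrary and is fixed before the execution. Byzantine agents collude and have unlimited computing power. They see all data, messages and coin flips up to and including the current round.

**Assumption 1 (Expansion).** The graph $G$ has maximum degree at most $d$, and the second smallest eigenvalue of its Laplacian $\mathbf L$ is at least $\gamma>0$.

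**Assumption 2 (Local Knowledge).** Agents have distinct $O(\log N)$-bit identifiers and can tell their incident edges apart. They know $d$, $\gamma$ and a common integer $n\in[N,2N]$.

Agents know neither $G$ nor $B$, and a regular agent may have only Byzantine neighbors. Since $\Omega(B)$ regular agents can be isolated in this way, any guarantee must allow that many exceptions. We treat $d$ and $\gamma$ as constants. The letter $C$ denotes a constant that depends only on them and may change from line to line. Put

$$T:=\lceil\log_2n\rceil,\qquad \delta:=\beta+1/\sqrt T .$$

### 2.1. Prior work of BRAVO

BRAVO [1] updates

$$x_w^{k+1}=x_w^k-\alpha\Big(g_w^k+\lambda\sum_{u:(w,u)\in\mathcal E}\operatorname{sign}(x_w^k-x_u^k)\Big), \tag{3}$$

where $g_w^k$ is a variance-reduced gradient and $x_u^k$ is arbitrary for $u\in\mathcal B$. It converges linearly to a neighborhood of the solution. Its bound on the summed squared error contains a term proportional to $\lambda^2p\sum_w|\mathcal B_w|^2$, where $\mathcal B_w$ is the set of Byzantine neighbors of $w$.

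### 2.2. Weakness of BRAVO

Consider the i.i.d. least-squares problem

$$F_{w,j}(x)=\tfrac12\|x-\xi_{w,j}\|^2,\qquad \xi_{w,j}\sim\mathcal N(\theta,\nu^2I_p). \tag{4}$$

The penalty is exact only if $\lambda$ is at least of order $\nu/\sqrt J$. The resulting bound per agent is at least of order $\beta\nu^2p/J$, so it does not improve as the network grows. Update (3) limits what each Byzantine edge can inject, but cannot notice that many distant edges push in the same direction. A server would see this in the Gram matrix of the submitted vectors.

For scalar problems, however, (3) is accurate under every possible attack. We shall use it for that purpose.

## 3. Our Proposed Methods

Let $P=(I-\mathbf L/(2d))^t$, where $t\ge1$ is a constant with $(1-\gamma/(2d))^t\le1/32$. Then $P$ is symmetric and doubly stochastic, and all its eigenvalues except the top one lie in $[0,1/32]$. Each row has at most $D=O(1)$ nonzero entries. We write $P(w,S)=\sum_{u\in S}P_{wu}$, and call $w$ and $u$ *linked* if $P_{wu}>0$.

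By flooding for $t$ hops, each agent learns its row of $P$, indexed by identifiers. Each further block of $t$ rounds lets linked agents exchange messages. What an agent receives in a block depends only on the agents within distance $t$. In the analysis, we therefore count all agents within distance $t$ of $\mathcal B$ as Byzantine, which multiplies $B$ by a constant. From now on, linked agents communicate directly.

All procedures follow fixed schedules, with prescribed message formats and lengths. Missing, malformed or undefined values are replaced by defaults.

### 3.1. Gathering by replaying BRAVO

Every agent holds a *record* $r_w$, a string that begins with its identifier. Its *views* are

$$V_w^0=r_w,\qquad V_w^{i+1}=\big(V_w^i;\ (P_{wu},V_u^i)_{u\text{ linked to }w}\big).$$

For $u\in\mathcal B$, the entry $V_u^i$ is whatever $u$ sent to $w$. A well-formed view of depth $i+1$ consists of one view of depth $i$, its *past*, and at most $D$ weighted views of depth $i$, its *children*. The weights are nonnegative multiples of $(2d)^{-t}$ that sum to one. Taking the past repeatedly gives the record of a view. A view of depth $2T$ is only $\mathrm{poly}(N)$ times longer than a record.

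For a set $K$ of records, consider the following *vote*. Put $y_w=1$ if $r_w\in K$ and $y_w=0$ otherwise. Starting from $x_w^0=y_w$, run BRAVO on the costs $\frac12(x-y_w)^2$:

$$x_w^{k+1}=x_w^k-\alpha\Big(x_w^k-y_w+6\sum_uP_{wu}\operatorname{sign}(x_w^k-x_u^k)\Big),\qquad \alpha=\frac1{\lceil\sqrt T\rceil}, \tag{5}$$

with $\operatorname{sign}(0)=0$. After $T$ rounds, each agent takes the average of $x_w^0,\dots,x_w^{T-1}$. In each of $T$ further rounds, it replaces its value by a $P$-weighted median of the values of its linked agents.

The state of an agent after $i$ rounds is a recursively defined function of its depth-$i$ view, and this recursion makes sense on every well-formed view. Agent $v$ can thus compute its final value $\hat\pi(K)$ from $V_v^{2T}$, for any $K$, with no further communication.

**Algorithm 1: Gather, at agent $v$.**

1. Exchange views up to depth $2T$.
2. Start at $V_v^{2T}$ and move $T$ times to a child chosen according to the weights. Compute the law $W_T$ of the view reached. For $i<T$, compute the law $W_i$ of its depth-$i$ past.
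3. For each $i<T$, let $U$ be the support of $W_i$. For $a\in U$, let $a^+$ have the largest $W_{i+1}$-weight among the views with past $a$. Let $\hat P(a,b)$ be the total weight of the children of $a^+$ that equal $b$. For each $r\in\{2,\dots,n\}$, find a feasible point within $1$ of the optimum of
$$\min_X\sum_{\{a,b\}\subseteq U}\min\{\hat P(a,b),\hat P(b,a)\}(1-X_{ab})\quad\text{s.t.}\quad X\succeq0,\ X_{aa}=1,\ X_{ab}\ge0,\ \sum_bX_{ab}\le r. \tag{6}$$
Each triple $(i,r,a)$ gives a *candidate*: the set of records of the views $b$ with $X_{ab}\ge1/2$.
4. Among the candidates with $\hat\pi(K)\ge1/2$, output one that maximizes $\hat\pi(K)^2/|K|$.

### 3.2. Broadcasting

Gather may err on different agents in different calls. The next procedures confine the errors to a fixed set, as leader election requires.

**Algorithm 2: Broadcast and its subroutines.**

*Setup.* Each agent draws a *seat* uniformly from $\{1,\dots,m\}$, where $m=\lfloor n/16\rfloor$. The agents run Gather on the records (identifier, row of $P$, seat). An agent's output is its *table*. They then run Agree on the tables, which gives the *common table*. The *roster* $\mathcal A$ consists of the identifiers that occur exactly once in the common table.

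*Send.* Let $M_w^0$ be the message of $w$. For $i<T$, let $M_w^{i+1}$ list, by identifier, the strings $M_u^i$ received from linked agents. Run Gather on the records (identifier, $M_w^T$). A receiver estimates $M_s^T$ by the unique gathered record with identifier $s$, if there is one. For $i=T-1,\dots,0$, it estimates $M_s^i$ by the weighted majority of the entries for $s$ in its estimates of the strings $M_u^{i+1}$. The weights are the row of $s$ in its table.

*Seat round.* This emulates one round of a complete network of $m$ parties. Each agent plays the party numbered by its seat, and Sends that party's outgoing messages. Each agent then attributes seat $j$ to the smallest identifier claiming $j$ in its table, and Sends the list of $m$ attributed messages. For each seat, a receiver takes the version reported by a majority of the identifiers in its table.

*Agree.* Party $j$ starts with a set $X_j$ of at most $2n$ strings. Using seat rounds, repeat the following $O(\log N)$ times.

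1. Exchange the sets. Let $f_j(x)$ be the fraction of the $m$ received sets that contain $x$.
2. Elect a leader $i$ by [20]. The leader sends $X'=\{x:f_i(x)\ge1/2\}$.
3. Set $X_j=\{x:f_j(x)\ge3/4\}\cup\{x\in X':f_j(x)\ge1/4\}$.

Finally, the parties send their sets, and every agent outputs the majority set.

*Broadcast.* Run Send with the common table. Then run Agree on the sets of pairs (identifier in $\mathcal A$, decoded message).

### 3.3. Aggregating

Broadcast multiplies message lengths by $\mathrm{poly}(N)$, so we use it only for short control messages. Identify $\mathcal A$ with $\{1,\dots,A\}$. Let $\Gamma$ join two members of $\mathcal A$ whenever their rows in the common table list each other.

**Algorithm 3: Route, with one packet for each ordered pair in $\mathcal A$.**

1. Go through the pairs in a fixed order. If possible, give the current pair a path of length at most $T$ in $\Gamma$ that avoids all *saturated* vertices, namely those already on $nT^2$ paths.
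2. Forward the packets along their paths.
3. Each source Broadcasts a fresh random evaluation point and the polynomial hashes of its packets at that point. Each agent then Broadcasts, for every path through it, whether its copy matches the hash.
4. A pair *fails* if its destination reports a mismatch. For each failed pair, find the first vertex after the source that reports a mismatch, and delete from $\Gamma$ the path edge entering it.
5. If more than $n^2/T$ pairs failed, discard all paths and start again. Otherwise stop, and call the failed and unrouted pairs *lost*.

The procedure *Exchange* encodes each packet with a Reed–Solomon code of length $A$ and dimension $\lfloor A/2\rfloor$. It sends the $j$-th piece through agent $j$, using two calls of Route.

Now let each agent hold $g_w\in\{0,\dots,2^\ell-1\}^p$, where $\ell\ge\log_2(np)$. A *Gram rule* $\mathfrak A$ is a deterministic polynomial-time algorithm that reads the Gram matrix of a family $(g_s)$ and returns weights $c_s\in[0,1]$ that are multiples of $2^{-4\ell}$. Its result is $\sum_sc_sg_s$. Up to rounding, this covers Krum, the geometric median and spectral filtering.

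Fix a public prime $q\in(2^{7\ell},2^{7\ell+1})$ and put $h=\lfloor A/8\rfloor$. To *open* a polynomial over $\mathbb F_q$ of degree less than $2h$, each agent $j$ Broadcasts its value at $j$, and everyone applies Reed–Solomon decoding.

**Algorithm 4: Aggregate.**

1. Agent $s$ splits $g_s$ into blocks of $h$ coordinates. For each block and bit position, it forms the polynomial of degree less than $h$ whose values at $-1,\dots,-h$ are the corresponding bits. Call these polynomials $f_{s,1},\dots,f_{s,M}$, where $M=\ell\lceil p/h\rceil$. By Exchange, it gives agent $j$ the *shares* $f_{s,i}(j)$.
2. Each agent $z$ Broadcasts a uniformly random $\rho_z\in\mathbb F_q$.
3. For all $z$, each agent $s$ Broadcasts the polynomial $\sum_i\rho_z^if_{s,i}$. Each agent $j$ Broadcasts the same combinations of the shares it received. Agents $s$ and $j$ *conflict* if these disagree at the point $j$. While two remaining agents, possibly equal, conflict, remove both.
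4. For each remaining $s$ and each $z$, open $\sum_i\rho_z^if_{s,i}(f_{s,i}-1)$. *Accept* $s$ if all these polynomials vanish at $-1,\dots,-h$.
5. Let $\psi_{s,b}$ combine the bit polynomials of block $b$ with weights $1,2,\dots,2^{\ell-1}$. For accepted $s,s'$, open $\sum_b\psi_{s,b}\psi_{s',b}$ and add its values at $-1,\dots,-h$. Apply $\mathfrak A$ to the resulting matrix to obtain $(c_s)$.
6. By Exchange, each agent sends to every agent its shares of $\sum_s2^{4\ell}c_s\psi_{s,b}$ for all $b$. Each receiver decodes these polynomials, evaluates them at $-1,\dots,-h$, and divides by $2^{4\ell}$.

## 4. Theoretical Analysis

### 4.1. Assumptions

Throughout, Assumptions 1 and 2 hold, $\beta\le\beta_0$ and $N\ge N_0$. The constants $\beta_0>0$ and $N_0$ depend only on $d$ and $\gamma$, and make $\delta$ sufficiently small. "With high probability" means with probability $1-O(N^{-c})$, for any constant $c$ fixed in advance. The next two assumptions are used only for optimization.

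**Assumption 3 (Strong Convexity and Smoothness).** The cost $F$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 4 (Directional Heterogeneity).** For all $x$,
$$\frac1R\sum_{w\in\mathcal R}\big(F_w'(x)-F'(x)\big)\big(F_w'(x)-F'(x)\big)^{\!\top}\preceq\sigma^2I_p .$$

Assumption 4 bounds the heterogeneity in each direction. The usual heterogeneity measure is the trace of this matrix, which can be as large as $p\sigma^2$.

### 4.2. Main theorems

All the procedures use polynomial local computation.

**Theorem 1.** *There is a core $\mathcal C\subseteq\mathcal R$, determined by $G$ and $\mathcal B$, with $|\mathcal C|\ge N-CB$ and the following property. Let $Y$ be the set of regular records. Under every attack, Gather ends after $O(\log N)$ rounds, and each $v\in\mathcal C$ outputs a set $K_v$ with*
$$|K_v\triangle Y|\le C\delta N .$$

**Theorem 2.** *With high probability, Setup gives all agents of $\mathcal C$ the same roster $\mathcal A$ and determines a set $\mathcal H\subseteq\mathcal C\cap\mathcal A$, where*
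$$N-C\delta N\le|\mathcal H|\le|\mathcal A|\le N+C\delta N .$$
*With high probability, a subsequent call of Broadcast gives all agents of $\mathcal C$ the same list of messages, and this list is correct on $\mathcal H$. Setup and Broadcast take $\mathrm{polylog}\,N$ rounds.*

**Remark 1.** Broadcasting input bits and taking their majority gives Byzantine agreement among all but $O(B)$ regular agents, in $\mathrm{polylog}\,N$ rounds, against $\beta_0N$ faults. If the messages are cut into pieces of $O(\log N)$ bits, the number of rounds remains polynomial. Thus the barrier conjectured in [15] does not hold. If the topology is known, Send with the true table delivers all messages between agents of $\mathcal C$, deterministically and in $O(\log N)$ rounds (Lemma 2). This is the guarantee of [13] with polynomial computation.

The next theorem is our main result.

**Theorem 3.** *Let $\mathfrak A$ be any Gram rule. Aggregate takes $\mathrm{polylog}\,N$ rounds, and a regular agent sends at most*
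$$p\,\ell^2\,\mathrm{polylog}\,N+\mathrm{poly}(N,\ell)$$
*bits over each edge. With high probability, there is a family $g'$ of vectors in $\{0,\dots,2^\ell-1\}^p$ such that:*

1. *$g'$ is obtained from $(g_w)_{w\in\mathcal R}$ by at most $C\delta N$ insertions and deletions;*
2. *all but $C\delta N$ regular agents output exactly the result of $\mathfrak A$ on $g'$.*

To solve (2), start from $x_w^0=0$. Obtain $x_w^{k+1}$ by applying Aggregate, with spectral filtering, to the rounded vectors $x_w^k-F_w'(x_w^k)/L$.

**Theorem 4.** *Suppose that Assumptions 3 and 4 hold, and that the agents know $\mu$, $L$, $\sigma>0$ and a bound $D_0\ge\|\tilde x^*\|$. A word length $\ell=O(\log(Np+L/\mu+LD_0/\sigma))$ suffices for the following. With probability $1-O((k+1)N^{-c})$, all but $C\delta N$ regular agents hold the same model $x^k$ after $k$ iterations, and*
$$\|x^k-\tilde x^*\|\le\Big(1-\frac\mu L\Big)^k\|\tilde x^*\|+\frac{C\sqrt\delta\,\sigma}{\mu}. \tag{7}$$
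*For problem (4), one iteration gives $\|x^1-\tilde x^*\|^2\le C\delta\nu^2(1+p/N)/J$ with high probability.*

An iteration uses $J$ sample gradients per agent. The following lower bounds place no restriction on the method. Bounds of the first type are standard for servers [24].

**Theorem 5.** *Fix any network, any method and any $B$ with $1\le B\le N/6$.*

1. *For some instance satisfying Assumptions 3 and 4 and some attack, with probability at least $1/2$, at least $N/3$ regular agents have squared error at least $\beta\sigma^2/\mu^2$.*
2. *For problem (4) and some attack, with probability at least $1/4$, at least $N/3$ regular agents have squared error at least $\beta\nu^2p/(8NJ)$.*

**Remark 2.** If $\beta\ge1/\sqrt T$, then $\delta\le2\beta$ and the bounds match. The optimal squared learning error is then $\Theta(\beta\sigma^2/\mu^2)$. For problem (4) with $p\ge N$, it is $\Theta(\beta\nu^2p/(NJ))$. In these regimes, this answers the question of [1] on every bounded-degree expander.

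## 5. Conclusions

An unknown sparse expander can perform the robust aggregation of a trusted server despite a constant fraction of Byzantine agents. The number of rounds is polylogarithmic, and so is the bandwidth overhead for large models.

The result is asymptotic. The constants and the degree of the additive polynomial are large, and we report no numerical experiments. It remains open whether that polynomial can be made polylogarithmic, which would settle the fast-agreement problem of [15] with short messages. We also do not know whether the term $1/\sqrt{T}$ in $\delta$ can be removed at the same cost.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $Z\subseteq\mathcal V$ with $|Z|\le N/100$.*

*(a) If $|S|\le N/8$, then at most $|S|/16$ agents $w$ satisfy $P(w,S)\ge1/4$.*

*(b) There is $Z^*\supseteq Z$ with $|Z^*|\le2|Z|$ and $P(w,Z^*)<1/4$ for all $w\notin Z^*$.*

*(c) Let $Q$ be the principal submatrix of $P$ on $\mathcal V\setminus Z$. There is $Z^\circ\subseteq\mathcal V\setminus Z$ with $|Z^\circ|\ge N-12|Z|$ such that the $T$-th power of $Q$ satisfies*
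$$(Q^T)_{vs}\ge e^{-2T|Z|/N}/(8N)\qquad\text{for all }v,s\in Z^\circ .$$

*Proof.* (a) We have $\|P\mathbf 1_S-(|S|/N)\mathbf 1\|^2\le|S|/1024$, and each such $w$ contributes at least $1/64$.

(b) Starting from $Z$, add violating agents one at a time. If $Z\neq\emptyset$ and the set reached size $2|Z|$, the $|Z|$ added agents would contradict (a).

(c) Put $\zeta=|Z|/N$. Let $\varrho$ be the top eigenvalue of $Q$, and let $\phi\ge0$ be a corresponding unit eigenvector, extended by zero. Testing with the constant vector gives $\varrho\ge1-\zeta/(1-\zeta)\ge e^{-2\zeta}$. With $\chi=\langle\phi,\mathbf 1/\sqrt N\rangle\in[0,1]$, we also have $\varrho=\phi^\top P\phi\le\chi^2+(1-\chi^2)/32$. Hence
$$\|\phi-\mathbf 1/\sqrt N\|^2\le2(1-\chi^2)\le3\zeta .$$
So $Z^\circ=\{w:\phi_w\ge1/(2\sqrt N)\}$ misses at most $12|Z|$ agents. By interlacing, the other eigenvalues of $Q$ lie in $[0,1/32]$. Thus $(Q^T)_{vs}\ge\varrho^T/(4N)-32^{-T}\ge\varrho^T/(8N)$ on $Z^\circ$. ∎

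Take $\mathcal C=\mathcal B^\circ\setminus\mathcal B^*$, and fix $v\in\mathcal C$.

**Step 1: some depth has few successful forgeries.** The walk in Algorithm 1 reaches a true view whenever it follows only regular agents. By Lemma 1(c),
$$W_T(V_s^T)\ge e^{-2\beta T}/(8N)\qquad(s\in\mathcal B^\circ).$$
The regular records are distinct, so $\sum_{s\in\mathcal B^\circ}W_0(r_s)\le1$. Concavity of the logarithm gives
$$\sum_{i<T}\sum_{s\in\mathcal B^\circ}\ln\frac{W_i(V_s^i)}{W_{i+1}(V_s^{i+1})}\le|\mathcal B^\circ|\Big(\ln\frac{8N}{|\mathcal B^\circ|}+2\beta T\Big)\le N(3+2\beta T).$$
Every summand is nonnegative, because $V_s^i$ is the past of $V_s^{i+1}$. Fix an $i$ whose inner sum is at most $N(2\beta+3/T)$, and put
$$S=\{s\in\mathcal B^\circ:\ W_{i+1}(V_s^{i+1})>W_i(V_s^i)/2\}.$$
Then $z:=|\mathcal V\setminus S|\le C\delta N$, and $(V_s^i)^+=V_s^{i+1}$ for all $s\in S$.

Identify $s\in S$ with $V_s^i\in U$. For $s,u\in S$ we have $\hat P(s,u)\ge P_{su}$. Since the rows of $\hat P$ sum to at most one,
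$$\sum_{s\in S}\sum_{b\in U\setminus S}\hat P(s,b)\le\sum_{s\in S}P(s,\mathcal V\setminus S)\le z. \tag{8}$$

**Step 2: some candidate is accurate.** Let $X$ be the computed solution of (6) for this $i$ and $r=|S|$. Replace its $S\times S$ block by ones, and its entries between $S$ and $U\setminus S$ by zeros. The new matrix is feasible and has the same cost within $U\setminus S$. By (8), its remaining cost is at most $z$. Therefore
$$\sum_{\{s,u\}\subseteq S}P_{su}(1-X_{su})\le z+1 .$$

Write $X_{su}=\langle\omega_s,\omega_u\rangle$ with unit vectors $\omega_s$ for $s\in S$, and put $\omega_u=0$ for $u\in\mathcal V\setminus S$. Then
$$\sum_{\{s,u\}\subseteq\mathcal V}P_{su}\|\omega_s-\omega_u\|^2\le3z+2 .$$
Let $\bar\omega$ be the mean over $S$. The spectral gap of $P$ yields
$$\frac1{|S|}\sum_{s,u\in S}(1-X_{su})=\sum_{u\in S}\|\omega_u-\bar\omega\|^2\le\frac{32}{31}(3z+2)\le4(z+1).$$
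Hence some $s\in S$ has $\sum_{u\in S}(1-X_{su})\le4(z+1)$. The row constraint then gives $\sum_{b\in U\setminus S}X_{sb}\le4(z+1)$.

The set $\{b:X_{sb}\ge1/2\}$ therefore differs from $S$ in at most $16(z+1)$ elements. Its candidate $K^\circ$ satisfies $|K^\circ\triangle Y|\le C\delta N$.

**Step 3: every vote is accurate.** Let $\pi(K)=|K\cap Y|/R$. We claim that
$$|\hat\pi(K)-\pi(K)|\le C\delta\qquad\text{for every }K. \tag{9}$$
The values computed on the true views of the regular agents form an execution of the vote under some attack. It suffices to analyze an arbitrary such execution.

Let $e_w^k=x_w^k-\pi(K)$ on $\mathcal R$, and $e_w^k=0$ on $\mathcal B$. By induction, $|x_w^k-y_w|\le6$. So $|e_w^k|\le7$, and each step has size at most $12\alpha$. The sign terms between regular agents cancel in the sum, whence
$$\Big|\sum_we_w^{k+1}\Big|\le(1-\alpha)\Big|\sum_we_w^k\Big|+6\alpha B .$$
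As $\sum_we_w^0=0$, we get $|\sum_we_w^k|\le6B$ for all $k$.

Let $\tau^k$ be a median of $e^k$ over $\mathcal V$, and put $E^k=\sum_{w\in\mathcal V}|e_w^k-\tau^k|$. By the spectral gap, every set $S'$ with $|S'|\le N/2$ has outgoing $P$-weight at least $|S'|/3$. Integrating over the level sets of $e^k$ gives
$$E^k\le3\sum_{\{w,u\}\subseteq\mathcal V}P_{wu}|e_w^k-e_u^k|\le3\,\mathrm{TV}^k+21B,$$
where $\mathrm{TV}^k$ is the same sum restricted to regular pairs.

Let $\Delta_w^k$ be the bracket in (5). Since $\sum_{\mathcal R}(y_w-\pi(K))=0$, we have $\sum_{\mathcal R}e_w^k(y_w-\pi(K))\le E^k$. Consequently,
$$\sum_{w\in\mathcal R}e_w^k\Delta_w^k\ge-E^k+6\,\mathrm{TV}^k-42B\ge E^k-84B,$$
and so
$$\|e^{k+1}\|^2\le\|e^k\|^2-2\alpha(E^k-84B)+144\alpha^2N .$$
Summing over $k<T$ and using $\|e^0\|^2\le N$, we obtain $\frac1T\sum_kE^k\le C\delta N$. Moreover, $N|\tau^k|\le E^k+6B$, so $\|e^k\|_1\le2E^k+6B$.

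By Markov's inequality, all but $N/8$ of the regular time averages lie in an interval $I=[\pi(K)-C\delta,\pi(K)+C\delta]$. In a median round, let $S'$ be the set of agents outside $\mathcal B^*$ whose values lie outside $I$. An agent $w\notin\mathcal B^*$ can end the round outside $I$ only if $P(w,S')\ge1/4$. By Lemma 1(a), this set shrinks by a factor of $16$ per round. It is empty after $T$ rounds, which proves (9).

**Step 4: the selected candidate is accurate.** By (9), $K^\circ$ is eligible and has score at least $(1-C\delta)/R$. The selected set $K$ has at least this score, and $\hat\pi(K)\ge1/2$. Using (9) again,
$$\frac{|K\cap Y|}{R}\cdot\frac{|K\cap Y|}{|K|}=\frac{R\,\pi(K)^2}{|K|}\ge1-C\delta .$$
Both factors are at most one. Hence $|K\triangle Y|\le C\delta N$.

Finally, the views, the sets $U$ and the candidate list have polynomial size. In off-diagonal coordinates, the feasible set of (6) is bounded and contains the cube with entries in $[0,1/(2|U|)]$. It also has a polynomial-time separation oracle. The ellipsoid method [25] therefore finds the required solutions in polynomial time. ∎

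## Appendix B. Proof of Theorem 2

**Lemma 2.** *Fix a table held by $v\in\mathcal C$. Let $Z$ consist of $\mathcal B$ and the regular agents whose true record is not the unique one with their identifier in this table. If $|Z|\le N/100$, then in every call of Send, agent $v$ correctly decodes the messages of all $s\notin Z^*$.*

*Proof.* Let $S_i$ be the set of $s\notin Z^*$ for which the estimate of $M_s^i$ is wrong. Theorem 1 gives $|S_T|\le N/8$. For $s\notin Z^*$, agent $v$ uses the true row of $s$, and every linked $u\notin Z^*\cup S_{i+1}$ contributes the true $M_s^i$. Since $P(s,Z^*)<1/4$, an error requires $P(s,S_{i+1})\ge1/4$. By Lemma 1(a), $|S_i|\le|S_{i+1}|/16$. Hence $S_0=\emptyset$. ∎

**Step 1: seats.** The *occupant* of a seat is the regular agent with the smallest identifier among those that drew it. Since $R/m\ge7$, the expected number of seats without an occupant is at most $e^{-7}m$. By the bounded differences inequality, this number is at most $m/100$ with probability $1-e^{-\Omega(N)}$.

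Say that $u\in\mathcal C$ *hears* a seat if it attributes the seat to its occupant, and the occupant lies outside the set $Z^*$ of the table of $u$. By Theorem 1, each $u\in\mathcal C$ hears all but $C\delta N$ occupied seats.

Call a seat *good* if its occupant lies in $\mathcal C$ and at least $3N/4$ agents of $\mathcal C$ hear it. As $|\mathcal C|\ge7N/8$, double counting shows that at most $m/100+C\delta N\le m/16$ seats are not good.

In any seat round, each $v\in\mathcal C$ obtains at least $3N/4-C\delta N$ correct reports on every good seat, by Lemma 2. This is a majority of its table. Seat rounds thus emulate an authenticated complete network with at most $m/16$ faulty parties. The faulty set is fixed before any election coin is flipped.

**Step 2: agreement.** We use the leader election theorem of King, Saia, Sanwalani and Vee [20]. It concerns a synchronous complete network of $m$ parties in the full-information model, with a non-adaptively chosen faulty fraction bounded away from $1/3$ from below. It gives a protocol with polylogarithmically many rounds in which each good party sends and processes polylogarithmically many bits. With probability bounded below by a positive constant, the protocol elects a good leader known to a $1-o(1)$ fraction of the good parties.

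One further majority round makes this leader known to all good parties. The auxiliary graphs of the protocol depend only on $m$, and we regard them as part of its description.

In a phase of Agree, let $f(x)$ be the fraction of good parties that hold $x$. Every good party $j$ has $|f_j(x)-f(x)|\le1/16$. Thus an element with $f(x)\ge7/8$ is held by all good parties from then on, and an element with $f(x)\le1/8$ by none. In particular, the sets always have at most $16n$ elements, and agreement persists once it is reached.

If the leader $i$ is good and known to all good parties, then
$$\{f_j\ge3/4\}\subseteq\{f_i\ge1/2\}\subseteq\{f_j\ge1/4\},$$
so every good party adopts $X'$. With high probability, this happens in one of the $O(\log N)$ phases. All agents of $\mathcal C$ then output the same set.

**Step 3: broadcast.** Each good party's table differs from the true set of records in at most $C\delta N$ elements. By Step 2, an error in the common table was initially shared by at least $1/8$ of the good parties. The common table therefore has at most $8C\delta N$ errors.

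Let $Z$ be the set of Lemma 2 for the common table, and put $\mathcal H=\mathcal C\setminus Z^*$. The stated size bounds follow. In Broadcast, every good party holds the true pair of each $s\in\mathcal H$, and no other pair with identifier $s$. Agree preserves both facts. ∎

## Appendix C. Proof of Theorem 3

There are polylogarithmically many calls of Broadcast. We discard the unlikely event that one of them, or Setup, fails. All agents of $\mathcal H$ then make the same public decisions.

**Step 1: Route loses few pairs.** Two agents of $\mathcal H$ are initially adjacent in $\Gamma$ exactly when they are linked. Such an edge is never deleted. Indeed, its ends hold the same copy of any packet that crosses it. If the earlier end is the source or reports a match, then the later end reports a match too.

The total number of incidences between paths and vertices is at most $A^2(T+1)$. So at most $CN/T$ vertices become saturated in an attempt. Let $Z$ consist of $\mathcal V\setminus\mathcal H$ and the agents of $\mathcal H$ that are saturated at the end of the attempt. Then $|Z|\le C\delta N$.

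By Lemma 1(c), any two agents of $Z^\circ$ are joined by a path of length at most $T$ that avoids $Z$. This path was available throughout the attempt. Hence at most $C\delta N^2$ pairs are unrouted.

An edge lies on at most $nT^2$ paths, so each restart deletes at least $n/T^3$ edges. As $\Gamma$ has at most $DA$ edges, Route stops after $O(T^3)$ attempts, with at most $C\delta N^2$ lost pairs.

Consider a pair in $\mathcal H\times\mathcal H$ that is not lost. The destination's copy was fixed before the source drew its evaluation point. Packets have length $2^{O(\ell)}$, so a hash field of size $2^{O(\ell)}$ ensures that all such copies are correct with high probability.

**Step 2: Exchange loses few agents.** Exclude the sources of more than $A/16$ lost pairs in the first call of Route. Also exclude the destinations of more than $A/16$ lost pairs in the second call. This excludes at most $C\delta N$ agents.

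At most $A/16$ relays lie outside $\mathcal H$. Between two non-excluded agents of $\mathcal H$, at most $3A/16$ pieces are therefore wrong, which is within the decoding radius. Thus Exchange delivers all packets within a set $\mathcal H'\subseteq\mathcal H$ of size at least $N-C\delta N$.

**Step 3: accepted agents are committed to valid vectors.** Let $\mathcal H'$ be this set for the first Exchange in Algorithm 4. No two agents of $\mathcal H'$ conflict, so each removal discards an agent outside $\mathcal H'$. The remaining part $\mathcal H''$ of $\mathcal H'$ therefore satisfies $|\mathcal A\setminus\mathcal H''|\le C\delta N$.

The shares held in $\mathcal H'$ are fixed before the points $\rho_z$ are drawn. At least $A/2$ of these points are independent and uniform. Since $M/q\le1/16$, a fixed nonzero polynomial of degree at most $M$ vanishes at all of them with probability at most $16^{-A/2}=4^{-A}$.

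Fix $s\in\mathcal A$ and $S\subseteq\mathcal H'$ with $|S|\ge A/2$. There are two ways in which the shares of $s$ on $S$ can be invalid.

- Some share vector is not the restriction to $S$ of a polynomial of degree less than $h$. Take a linear functional that annihilates all such restrictions but not this vector. Applied to the combination in step 3, it gives a nonzero polynomial in $\rho$.
- The shares define polynomials $f_{s,i}$, but $f_{s,i}(-e)\notin\{0,1\}$ for some $i$ and some $e\in\{1,\dots,h\}$. Then $\sum_i\rho^if_{s,i}(-e)(f_{s,i}(-e)-1)$ is a nonzero polynomial in $\rho$.

Take a union bound over all $s$ and $S$. With probability at least $1-A2^{-A}$, none of these polynomials vanishes at every $\rho_z$. The conclusion then holds for the adaptively determined set $S=\mathcal H''$.

An agent $s$ that remains after step 3 has no conflict with $\mathcal H''$, so the first case is impossible. Its shares on $\mathcal H''$ define polynomials $f_{s,i}$. Every opening has at most $C\delta N<(A-2h)/2$ errors and is therefore correct. Step 4 then excludes the second case.

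Hence each accepted $s$ is committed to a vector $g_s'\in\{0,\dots,2^\ell-1\}^p$. Every $s\in\mathcal H''$ is accepted, with $g'_s=g_s$. This proves part 1.

**Step 4: exactness and cost.** Step 5 computes $\langle g_s',g_{s'}'\rangle$ modulo $q$. These integers are at most $p2^{2\ell}<q$, so the Gram matrix is exact. The coordinates of $\sum_s2^{4\ell}c_sg'_s$ are at most $A2^{5\ell}<q$. By Step 2, all but $C\delta N$ regular agents receive all but $C\delta N$ of the final shares correctly. They decode the exact result, which proves part 2.

Packets in Route have $O(\ell^2p/N)+\mathrm{poly}(N,\ell)$ bits. A vertex carries at most $nT^2$ packets in each of $O(T^3)$ attempts. All Broadcast messages have length $\mathrm{poly}(N,\ell)$. This gives the stated bounds on bits and rounds. ∎

## Appendix D. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We use the guarantee of spectral filtering under bounded covariance [8, Chapter 2; 9]. Suppose that a finite family has mean $\bar g$ and covariance at most $\varsigma^2I$. Suppose also that a fraction $\varepsilon$ of points is inserted and deleted, with $\varepsilon$ below an absolute constant. Given the altered family and $\varsigma$, the filter computes convex weights in deterministic polynomial time. Their weighted mean lies within $O(\varsigma\sqrt\varepsilon)$ of $\bar g$. The filter is translation equivariant and uses only inner products.

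Round the inputs to a grid of mesh $\sigma/(L\sqrt{pn})$, centered at the origin, with $2^\ell$ points per coordinate. A vector within the range of the grid moves by at most $\sigma/(L\sqrt n)\le\sqrt\delta\,\sigma/L$. Rounding the weights changes the result by no more than this.

Suppose that all but $C\delta N$ regular agents hold $x^k$, and that (7) holds at $k$. The vectors $x^k-F'_w(x^k)/L$, $w\in\mathcal R$, have norm at most $2D_0+C\sigma/\mu+\sqrt N\sigma/L$. They therefore lie within the range of the grid for the stated $\ell$. After rounding, their covariance is at most $(2\sigma/L)^2I$.

By Theorem 3, the filter is applied to a family that differs from these rounded vectors by $C\delta N$ insertions and deletions. Its result satisfies
$$\|x^{k+1}-(x^k-F'(x^k)/L)\|\le C\sqrt\delta\,\sigma/L .$$
The exceptional agents do not accumulate, because the bound in Theorem 3 holds for arbitrary inputs. The exact gradient step contracts the distance to $\tilde x^*$ by $1-\mu/L$. Induction and a union bound prove (7).

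In problem (4), $\mu=L=1$, and the matrix in Assumption 4 is the empirical covariance of the local sample means. An $R\times p$ standard Gaussian matrix has norm at most $2\sqrt R+\sqrt p$ with probability at least $1-e^{-R/2}$ [26]. Thus Assumption 4 holds with $\sigma^2=C\nu^2(1+p/n)/J$, which gives the last claim. ∎

*Proof of Theorem 5.* Fix disjoint sets $\mathcal B_1,\mathcal B_2$ of size $B$. Give all $N$ agents data, and let all of them follow the method. This one execution is valid both when $\mathcal B=\mathcal B_1$ and when $\mathcal B=\mathcal B_2$. Let $\tilde x_1^*$ and $\tilde x_2^*$ be the two targets.

Every agent outside $\mathcal B_1\cup\mathcal B_2$ is at distance at least $\frac12\|\tilde x_1^*-\tilde x_2^*\|$ from one of the targets. In every execution, therefore, one of the two scenarios has at least $(N-2B)/2\ge N/3$ regular agents with an error at least that large.

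For part 1, take $F_w(x)=\frac\mu2\|x-a_w\|^2$. Choose a vector $a$ with $\mu^2\|a\|^2B/R=\sigma^2$. Put $a_w=a$ on $\mathcal B_1$, $a_w=-a$ on $\mathcal B_2$, and $a_w=0$ elsewhere. Assumptions 3 and 4 hold in both scenarios, and
$$\tfrac14\|\tilde x_1^*-\tilde x_2^*\|^2=\frac{B\sigma^2}{R\mu^2}\ge\frac{\beta\sigma^2}{\mu^2}.$$
One fixed scenario has the large errors with probability at least $1/2$.

For part 2, $\|\tilde x_1^*-\tilde x_2^*\|^2$ is distributed as $2B\nu^2/(JR^2)$ times a chi-squared variable with $p$ degrees of freedom. That variable is at least $p/4$ with probability at least $1/2$. On this event, $\frac14\|\tilde x_1^*-\tilde x_2^*\|^2\ge\beta\nu^2p/(8NJ)$. One fixed scenario therefore has the stated errors with probability at least $1/4$. ∎
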